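# A direct proof of the two-sample influence function theorem and of multiple robustness

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the exposure and the outcome are recorded in different samples, Sun (2018) derives all observed data influence functions from those of the full data model, and obtains a multiply robust instrumental variable (IV) estimator. The derivation uses three lemmas and a general optimality theorem for missing data. We replace it with two identities. Every function of the observed data is already an inverse probability weighted contrast, and centering that contrast is an orthogonal projection. Hence the doubly robust functions fill the whole ortho-complement of the nuisance tangent space, and no optimal augmentation has to be computed. We also give short proofs for the efficient score and for the robustness and efficiency of the IV estimator.

KEY WORDS: data fusion, influence function, instrumental variable, multiply robust

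## 1 Introduction

An instrument $Z$ can identify the effect of an exposure $A$ on an outcome $Y$ despite unmeasured confounding, even when no subject has both $A$ and $Y$ recorded. Estimators for linear models go back to Klevmarken (1982) and Angrist & Krueger (1992), and were compared by Inoue & Solon (2010). Graham et al. (2016), Shu & Tan (2018) and Sun & Miao (2022) give robust and efficient methods when one of the two samples defines the target population.

Sun (2018) treats the pooled sample as incomplete data from a single population. The main theorem of that paper, its Result 1, describes the ortho-complement of the nuisance tangent space and its efficient elements. The efficiency bound and the triply robust estimator are both derived from it. The proof finds a particular solution of an operator equation, identifies the kernel of the operator, invokes Theorem 10.1 of Tsiatis (2006) to minimize variance over a linear variety, and solves the normal equations of a projection. Evans et al. (2018) take a similar route for regression models. Li & Luedtke (2023) and Graham et al. (2024) develop theories for many sources, in which a full data influence function is split into pieces attached to the sources. The pairs used below are a two-source analogue of those splittings.

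In this paper we prove the theorem using only iterated expectation and the elementary geometry of orthogonal projections. We start from an arbitrary observed data function and read off its full data counterpart. This removes the operator equation, the kernel, the optimality theorem and the normal equations.

The ingredients are familiar. Moving a conditional expectation across an inner product is standard in missing data theory (Robins et al. 1994), and is also Sun's first step. The centering is the usual projection for a binary point treatment (van der Laan & Robins 2003), with $Y$ and $A$ in the roles of the potential outcomes. In the IV application we use a bias formula of the product type common in doubly robust estimation (Robins & Rotnitzky 2001, Okui et al. 2012). We also use the known fact that robustness forces nuisance derivatives to vanish (see Vermeulen & Vansteelandt 2015). Our contribution is the shorter argument.

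Section 2 fixes notation. Section 3 states the main theorem and its consequence for the efficient score, which are Sun's Results 1 and 2. Section 4 covers the IV estimator, which is the subject of Sun's Results 5 and 6. Section 5 is a discussion, and the proofs are in the appendix.

## 2 Preliminaries

### 2.1 Full data setting

Let $L=(Y,A,V)$, where $V=(X,Z)$ and $X$ denotes covariates. Fix a law in a full data model with a $q$-dimensional parameter of interest $\beta$. In sections 2 and 3, generic functions are $\mathbb R^q$-valued and square integrable, with inner product $E(u^Tv)$. Orthogonal projection is written $\Pi$. Variance matrices are compared in the positive semidefinite order.

Let $\mathcal H^F$ be the space of mean-zero functions of $L$. Let $\Lambda_F\subset\mathcal H^F$ be the closed full data nuisance tangent space, with ortho-complement $\Lambda_F^\perp$. A *pair* $\phi=(\phi_1,\phi_2)$ consists of functions $\phi_1(Y,V)$ and $\phi_2(A,V)$. It is *admissible* if $\phi_1-\phi_2\in\Lambda_F^\perp$. Sun assumes that every element of $\Lambda_F^\perp$ is such a difference. We do not need this.

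### 2.2 Two-sample missing data setting

We observe $n$ independent copies of $L_O=(R,RY,(1-R)A,V)$, where $R\in\{0,1\}$ labels the sample. Write $\pi=P(R=1|V)$ and assume:

A1. **Positivity:** $\rho<\pi<1-\rho$ almost surely, for some $\rho>0$.

A2. **Ignorability:** $R\perp(Y,A)\mid V$.

Let $\mathcal H$ be the space of mean-zero functions of $L_O$, and put

$$\Delta=\frac R\pi-\frac{1-R}{1-\pi}.$$

The function $\pi$ is otherwise unrestricted and varies independently of the law of $L$. Perturbing it in a direction $\mu(V)$ gives the score $\Delta\mu$. If a path of laws is differentiable in quadratic mean with score $s$, the induced path for $L_O$ has score $E(s|L_O)$ (van der Vaart 1998, section 25.5). So, as in Sun (2018), the observed data nuisance tangent space $\Lambda$ is the closed span of

$$\Lambda_\psi=\{\Delta\mu(V)\}\qquad\text{and}\qquad \Lambda_\eta=\text{closure of }\{E(s|L_O):s\in\Lambda_F\}.$$

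Ortho-complements of these spaces are taken in $\mathcal H$.

## 3 General two-sample influence functions and efficient score

For a pair $\phi$ and functions $a=(a_1,a_2)$ of $V$, define

$$U(\phi,a)=\frac R\pi(\phi_1+a_1)-\frac{1-R}{1-\pi}(\phi_2+a_2)-(a_1-a_2).$$

The choice $a_j=-E(\phi_j|V)$ gives the doubly robust function

$$D(\phi)=\frac R\pi\{\phi_1-E(\phi_1|V)\}-\frac{1-R}{1-\pi}\{\phi_2-E(\phi_2|V)\}+E(\phi_1-\phi_2|V).$$

Let $\mathcal F^{DR}=\{D(\phi):\phi\text{ admissible}\}$.

**Result 1** *Assume A1 and A2.*

*(a) The ortho-complement of the nuisance tangent space is*

$$\Lambda^\perp=\big\{U(\phi,a)-\Pi[U(\phi,a)|\Lambda_\psi]:\ \phi\text{ admissible},\ a\text{ arbitrary}\big\}=\mathcal F^{DR}.$$

*(b) Let $\phi$ be admissible and $\phi^F=\phi_1-\phi_2$. Then $\operatorname{var}D(\phi)\le\operatorname{var}U(\phi,a)$ for every $a$. Among all $u\in\mathcal H$ with $E(u|L)=\phi^F$, one has the smallest variance, and it is $D(\phi')$ for some pair with $\phi_1'-\phi_2'=\phi^F$. If $\phi^F$ determines its pair up to adding a common function of $V$, this efficient element is $D(\phi)$.*

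**Remark 1** Sun's statement prints $+(a_1-a_2)$ in $U$, whereas the augmentation space in Sun's appendix has the minus sign used here. The plus sign is a misprint: with $\phi=0$ it would put every mean-zero function of $V$ in $\Lambda^\perp$. We also let $\mu$ have any mean, as the tangent space of an unrestricted $\pi$ requires. Whether $a_1$ and $a_2$ have mean zero does not affect (a).

**Remark 2** The uniqueness condition in (b) is implicit in Sun's proof, where the kernel of $E(\cdot|L)$ is taken to consist of augmentation terms. It holds, for example, if $(Y,A)$ given $V$ has a positive density on a product set. Without it, the pair must be chosen, as (b) allows. For instance, let $V$ be constant, $\pi=1/2$, $Y=A$ and $\beta=E(Y)$. The pairs $(t(Y-\beta),(t-1)(A-\beta))$ all have the same difference, but $\operatorname{var}D=2\{t^2+(1-t)^2\}\operatorname{var}Y$ depends on $t$.

Let $S^F_\beta$ be the full data score for $\beta$, and let $S_\beta=E(S_\beta^F|L_O)$. The efficient scores are $S^F_{\rm eff}=\Pi(S^F_\beta|\Lambda_F^\perp)$ and $S_{\rm eff}=\Pi(S_\beta|\Lambda^\perp)$. The efficiency bound is $\{E(S_{\rm eff}S_{\rm eff}^T)\}^{-1}$ when this inverse exists. Define $Wv=E\{E(v|L_O)|L\}$ for $v\in\mathcal H^F$. Since $W$ need not be injective, we say that $\phi^F\in\Lambda_F^\perp$ solves

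$$\Pi(W^{-1}\phi^F|\Lambda_F^\perp)=S^F_{\rm eff}\tag{1}$$

if $\phi^F=Wv$ for some $v$ with $\Pi(v|\Lambda_F^\perp)=S^F_{\rm eff}$.

**Result 2** *Under A1 and A2, $S_{\rm eff}$ is the unique element $D(\phi_{\rm eff})$ of $\mathcal F^{DR}$ such that*

$$E\{D(\phi)^TD(\phi_{\rm eff})\}=E\{(\phi_1-\phi_2)^TS^F_{\rm eff}\}\quad\text{for all admissible }\phi.\tag{2}$$

*Any solution of (1) equals $\phi_{1,\rm eff}-\phi_{2,\rm eff}$. A solution exists if $\{E(s|L_O):s\in\Lambda_F\}$ is closed.*

**Remark 3** Sun's proof treats this last set as closed. An example in the appendix shows that (1) can otherwise have no solution. Equation (2) always applies.

## 4 Semiparametric two-sample IV model

Now suppose that $Y$ and $A$ are scalar and that

$$E\{Y-m(X;\beta^\dagger)A\mid V\}=\omega(X),\tag{3}$$

where $m$ is a known function, $\beta^\dagger$ is the true parameter and $\omega$ is unknown. Write $m_\beta=m(X;\beta)$ and $h=E(A|V)$, and let $f$ be the conditional law of $Z$ given $X$.

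### 4.1 Estimating equations

Take parametric working models $\pi_\psi$, $h_\theta$, $\omega_\eta$ and $f_\zeta$. Let $\mathcal M_\pi$, $\mathcal M_h$, $\mathcal M_\omega$ and $\mathcal M_f$ be the sets of laws for which the respective model is correct, and mark true values with a dagger.

Fix a $q$-vector $g(V)$, and a vector $c(V)$ of the same dimension as $\theta$. Put $\tilde g=g-E(g|X)$, $\tilde g_\zeta=g-E_\zeta(g|X)$ and $\lambda_\eta=\partial\omega_\eta/\partial\eta$. Let $S_\zeta$ be the score of $f_\zeta$, and define

$$J=\frac R{\pi_\psi}(Y-\omega_\eta-m_\beta h_\theta)-\frac{1-R}{1-\pi_\psi}\,m_\beta(A-h_\theta).$$

With $\gamma=(\beta,\eta,\psi,\theta,\zeta)$, let $\Psi(\gamma)$ stack the five functions

$$J\tilde g_\zeta,\qquad J\lambda_\eta,\qquad \frac{R-\pi_\psi}{\pi_\psi(1-\pi_\psi)}\frac{\partial\pi_\psi}{\partial\psi},\qquad (1-R)\,c\,(A-h_\theta),\qquad \Big(\frac R{\pi_\psi}+\frac{1-R}{1-\pi_\psi}\Big)S_\zeta .$$

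Sun's triply robust estimator $\hat\beta$ is the first block of the solution $\hat\gamma$ of $\mathbb P_n\Psi(\gamma)=0$, where $\mathbb P_n$ is the sample mean. Sun assumes standard regularity conditions without listing them. We use the following.

A3. **Regularity:**

1. The parameter ranges over a product of compact sets, on which $\Psi$ is continuously differentiable and $E\sup|\Psi|^2$ and $E\sup|\partial\Psi/\partial\gamma|$ are finite. Also $0<\pi_\psi<1$, $E_\zeta(S_\zeta|X)=0$, and $Y$, $A$, $g$, $Y\tilde g$ and $m_{\beta^\dagger}A\tilde g$ are square integrable.
2. Solved in the order $\psi$, $\theta$, $\zeta$, $(\beta,\eta)$, the equations $E\Psi=0$ have unique solutions. The resulting point $\gamma^*$ is interior, and $G=E\{\partial\Psi(\gamma^*)/\partial\gamma^T\}$ is nonsingular. The sample equations have a root with probability tending to one.
3. The equation $E(J\lambda_\eta)=0$ has a solution $\eta^\circ$ when $(\beta,\psi,\theta)=(\beta^\dagger,\psi^*,\theta^*)$.

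By the usual theorem for moment estimators (Newey & McFadden 1994, Theorem 2.6 and section 3), conditions 1 and 2 imply $\hat\gamma\to\gamma^*$ in probability and

$$G\sqrt n(\hat\gamma-\gamma^*)=-\sqrt n\,\mathbb P_n\Psi(\gamma^*)+o_p(1).\tag{4}$$

This does not yet identify $\beta^*$. Condition 3 says that a possibly wrong model for $\omega$ has a pseudo-true value. It is necessary for consistency, because $\eta^*$ is such a value whenever $\beta^*=\beta^\dagger$.

### 4.2 Multiple robustness and efficiency

Let $J^\dagger$ denote $J$ evaluated at $\beta^\dagger$ and the true functions $\pi$, $h$ and $\omega$.

**Result 3** *Assume (3) and A1–A3.*

*(a) The estimator $\hat\beta$ is consistent and asymptotically normal in*

$$(\mathcal M_\pi\cap\mathcal M_\omega)\cup(\mathcal M_h\cap\mathcal M_\omega)\cup(\mathcal M_\pi\cap\mathcal M_f).$$

*(b) Under strong ignorability, where $\pi$ and its working model depend on $X$ alone, the same holds in $(\mathcal M_\pi\cup\mathcal M_h)\cap(\mathcal M_\omega\cup\mathcal M_f)$.*

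*(c) If all four working models are correct, $\hat\beta$ has influence function $B^{-1}J^\dagger\tilde g$, where $B=E(\tilde g\,h\,\partial m_\beta/\partial\beta^T)$ at $\beta^\dagger$. It is efficient for the fixed choice of $g$: for every square integrable $k(R,V)$,*

$$\operatorname{var}(J^\dagger\tilde g)\le\operatorname{var}\Big\{\frac R\pi Y\tilde g-\frac{1-R}{1-\pi}m_{\beta^\dagger}A\tilde g+k(R,V)\Big\}.\tag{5}$$

Every estimating function in the class that Sun attaches to $g$ has the form on the right of (5), whatever augmentation or projection is applied. The term $k$ does not change the normalizing matrix $B$. Indeed, (3) restricts only the law of $(Y,A)$ given $V$, so the score for $\beta$ can be taken to have mean zero given $(R,V)$.

## 5 Discussion

Two features of the design make the proof short. Each value of $R$ reveals one of $Y$ and $A$, so an observed data function is the same thing as a pair. Also $R$ is binary, so every augmentation term lies in the tangent space of the propensity score. Projecting off that space therefore erases the choice of augmentation, and the two sets in Sun's theorem coincide. We have not revisited Sun's Results 3 and 4, which concern the estimator that needs a correct model for $\omega$, or the optimal choice of $g$.

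## 6 Appendix

**Proof of result 1:**

Since $E(R|L)=\pi$, we have $E\{U(\phi,a)|L\}=\phi_1-\phi_2$. Hence, for $s\in\mathcal H^F$,

$$E\{U(\phi,a)^TE(s|L_O)\}=E\{U(\phi,a)^Ts\}=E\{(\phi_1-\phi_2)^Ts\}.\tag{6}$$

So $U(\phi,a)\in\Lambda_\eta^\perp$ if and only if $\phi$ is admissible.

Put $b_j=a_j+E(\phi_j|V)$. From $R/\pi-1=(1-\pi)\Delta$ and $1-(1-R)/(1-\pi)=\pi\Delta$ we get

$$U(\phi,a)=D(\phi)+\Delta\{(1-\pi)b_1+\pi b_2\}.\tag{7}$$

The second term lies in $\Lambda_\psi$. The first is uncorrelated with all of $\Lambda_\psi$, because $E\{D(\phi)|R,V\}=E(\phi_1-\phi_2|V)$ and $E(\Delta|V)=0$. Therefore

$$U-\Pi(U|\Lambda_\psi)=D,\qquad \operatorname{var}U=\operatorname{var}D+\operatorname{var}(U-D).\tag{8}$$

This gives the second equality in (a) and, with (6), the inclusion $\mathcal F^{DR}\subset\Lambda^\perp$.

Conversely, any $u\in\mathcal H$ can be written $Ru_1(Y,V)+(1-R)u_0(A,V)$. Thus $u=U(\phi,0)$ with $\phi=(\pi u_1,-(1-\pi)u_0)$. This pair is square integrable, since $E|u|^2=E\{|\phi_1|^2/\pi+|\phi_2|^2/(1-\pi)\}$. If $u\in\Lambda^\perp$, then $\phi$ is admissible by (6), and $u=D(\phi)$ by (8). This proves (a).

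The inequality in (b) is (8). Each member $u$ of $\mathcal C=\{u\in\mathcal H:E(u|L)=\phi^F\}$ is $U(\phi',0)$ with $\phi_1'-\phi_2'=\phi^F$. By (8), replacing $u$ with $D(\phi')\in\mathcal C$ lowers its variance unless $u=D(\phi')$. Adding a common function of $V$ to a pair leaves $D$ unchanged, so under the uniqueness condition $D(\phi')=D(\phi)$ and we are done.

In general, $\mathcal C$ is a translate of a closed subspace that is stable under multiplication by constant matrices. Its point of least norm is therefore uncorrelated with that subspace and has the smallest variance. By the previous paragraph, this point equals its own $D(\phi')$. ∎

**Proof of result 2:**

By Result 1, $S_{\rm eff}$ is the unique element of $\mathcal F^{DR}$ that has the same inner product as $S_\beta$ with every $D(\phi)\in\mathcal F^{DR}$. By (6), that inner product is $E\{(\phi_1-\phi_2)^TS^F_\beta\}=E\{(\phi_1-\phi_2)^TS^F_{\rm eff}\}$. This is (2).

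The functions $v$ with $\Pi(v|\Lambda_F^\perp)=S^F_{\rm eff}$ are $v=S_\beta^F-s$ with $s\in\Lambda_F$. For such $v$, put $u=E(v|L_O)=S_\beta-E(s|L_O)$. Then $S_\beta-u\in\Lambda$, and $u\perp\Lambda_\psi$ because $E(\Delta|L)=0$. By (6), $u\perp\Lambda_\eta$ exactly when $E(u|L)=Wv$ lies in $\Lambda_F^\perp$. Thus

$$Wv\in\Lambda_F^\perp\iff E(v|L_O)=S_{\rm eff},\tag{9}$$

and in that case $Wv=E(S_{\rm eff}|L)=\phi_{1,\rm eff}-\phi_{2,\rm eff}$. Under the closedness condition, choose $s$ with $E(s|L_O)=\Pi(S_\beta|\Lambda_\eta)$. Then $u\perp\Lambda_\eta$, so (1) has a solution. ∎

**Proof of result 3:**

Put $w=\pi/\pi_\psi$. At $\beta=\beta^\dagger$ and any values of the other parameters, A2 and (3) give

$$E(J|V)=w(\omega-\omega_\eta)+\frac{m_{\beta^\dagger}(\pi-\pi_\psi)(h-h_\theta)}{\pi_\psi(1-\pi_\psi)}.\tag{10}$$

For (a) and (b), it suffices by (4) to show that $\beta^*=\beta^\dagger$. Conditioning on $V$ shows that $\psi^\dagger$ solves its population equation under $\mathcal M_\pi$, and that $\theta^\dagger$ solves its equation under $\mathcal M_h$. Every listed model includes one of these conditions. By uniqueness, the last term of (10) therefore vanishes at $(\psi^*,\theta^*)$. There are two cases.

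- If $\mathcal M_\omega$ holds, then $E(J|V)=0$ at $\eta^\dagger$. So $(\beta^\dagger,\eta^\dagger)$ solves $E(J\tilde g_{\zeta^*})=0$ and $E(J\lambda_\eta)=0$.
- Otherwise $\mathcal M_f$ holds, together with $\mathcal M_\pi$ or strong ignorability. Then $w$ and $(1-\pi)/(1-\pi_\psi)$ are functions of $X$ at $\psi^*$. Conditioning the equation for $\zeta$ on $V$ and then on $X$ gives $\zeta^*=\zeta^\dagger$. Since (10) is now a function of $X$, we have $E(J\tilde g)=0$ for every $\eta$. So $(\beta^\dagger,\eta^\circ)$ solves both equations.

In either case uniqueness gives $\beta^*=\beta^\dagger$.

For (c), the same arguments give $\gamma^*=\gamma^\dagger$. Move one of $\eta$, $\psi$, $\theta$, $\zeta$ at a time away from the truth. Moving $\psi$, $\theta$ or $\zeta$ leaves (10) equal to zero. Moving $\eta$ makes (10) a function of $X$, while $\tilde g_\zeta=\tilde g$. In each case $E(J\tilde g_\zeta)$ stays zero, so its four nuisance derivatives vanish. Its derivative in $\beta$ is $-B$, because $E(\partial J/\partial\beta\mid V)=-h\,\partial m_\beta/\partial\beta$.

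The first block row of $G$ is thus $(-B,0,0,0,0)$. So $B$ is nonsingular, and (4) gives the stated influence function.

Finally, $E(J^\dagger\tilde g|R,V)=0$. The function on the right of (5) is $J^\dagger\tilde g$ plus a function of $(R,V)$. The two summands are uncorrelated, which proves (5). ∎

**Example for remark 3:**

Take the nonparametric full data model with $\beta=E(Y-A)$. Let $\pi=1/2$, let $V$ be uniform on $(0,1)$, and let $(Y,A)$ given $V$ be standard bivariate normal with correlation $V$. Then $\Lambda_F^\perp$ is spanned by $Y-A$. By Results 1 and 2, $S_{\rm eff}=\kappa D$ with $\kappa\ne0$ and $D=2RY-2(1-R)A$.

If (1) had a solution, (9) would give $v\in\mathcal H^F$ with $E(v|L_O)=\kappa D$. Then

$$E\{v(Y-A)|V\}=E(vD|V)=\kappa E(D^2|V)=4\kappa.$$

Since $E\{(Y-A)^2|V\}=2(1-V)$, the Cauchy–Schwarz inequality gives $E(v^2|V)\ge8\kappa^2/(1-V)$. The right side is not integrable, a contradiction.
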